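# Annealed averages and detached eigenvalues in multi-matrix models

Claude

*Autonomous unpublished manuscript*

## Abstract

**In a model of one random matrix, the potential fixes both the density of eigenvalues and the cost of pulling one of them out of the bulk. When several matrices interact there is in general no reduction to eigenvalues. We show that for uniformly convex interactions, of any strength, every self-adjoint polynomial in the matrices nevertheless has a potential of its own. We first prove that the annealed free energy of a spherical model coupled linearly to the matrices is analytic at all temperatures, and continues the series of free cumulants. In the second part we construct the potential as the zero temperature limit of an annealed average. This gives the large deviations of the outliers and of the extreme eigenvalues of the polynomial. It also shows that the limiting density is analytic except at finitely many points, where its exponents are rational.**

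**Contents**

1. Introduction
2. Annealed averages with interacting disorder
3. The distribution of eigenvalues of a polynomial
4. Conclusions

Appendix. The bulk of a convex model

## 1 Introduction

Suppose that $m$ self-adjoint $N\times N$ matrices $A=(A_1,\dots,A_m)$ are drawn from
$$
\mathbb P(dA)=\mathcal Z_N^{-1}\,e^{-N_\beta\operatorname{Tr}V(A)}\,dA,\qquad N_\beta=\beta N/2, \tag{1}
$$
where $V$ is a self-adjoint noncommutative polynomial and the entries are real ($\beta=1$) or complex ($\beta=2$). We pick a second polynomial $P$ and ask two questions. What does the limiting eigenvalue distribution $\mu$ of $P(A)$ look like? How unlikely is an eigenvalue outside its support?

For $m=1$ and $P(A)=A$ both answers are electrostatic. Put
$$
U(x)=2\int\log|x-y|\,\mu(dy). \tag{2}
$$
After adding a constant to $V$, the difference $V-U$ vanishes on the support of $\mu$, and an eigenvalue at $x$ costs $N_\beta(V-U)(x)$ [2,3]. For $m\ge2$ the relative angles between the matrices cannot in general be integrated out, and this description is lost.

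Our starting point is the work of Foini and Kurchan [1]. They observed that the law of a few entries of one invariant matrix is governed by an annealed spherical model, and that at low temperature this model detaches an eigenvalue from the bulk. In the Gaussian case they found that the eigenvalue follows the unphysical branch of the Stieltjes transform, so that the annealed free energy has no singularity. They expected the same in a much wider class of ensembles.

Here we prove this analyticity for interacting matrices, without using eigenvalues, and then deduce the electrostatic description from it. For every uniformly convex model and every nonconstant self-adjoint $P$, we construct a piecewise analytic function $W$ with the following properties.

- $W-U$ vanishes exactly on the support of $\mu$.
- An eigenvalue of $P(A)$ at $x$ costs $N_\beta(W-U)(x)$, and the extreme eigenvalues satisfy large deviation principles with this rate.

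It follows that $\mu$ has a density which is analytic outside a finite set, with rational exponents at the exceptional points. There is no smallness assumption on $V$ or on $P$.

Several lines of work lead here. Spherical integrals [4] became a tool for large deviations in [5], and were applied to sums and products of independent invariant matrices in [6,7]. The last of these papers also discusses the annealed free energy of one convex matrix. Finite corners of one matrix can be studied through sum rules [8]. Large deviations for general polynomials were obtained by Austin for independent Haar unitaries [9], and by Guionnet, Husson and Reker for independent Gaussian matrices [10]. The latter is the closest work. The strategy of linearizing $P$ and sending the temperature of a spherical integral to zero is theirs. Their annealed average is an explicit Gaussian integral, which Proposition 2 below replaces.

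On the side of regularity, polynomials in free semicircular variables have algebraic Stieltjes transforms [11]. Variational formulas for Fuglede–Kadison determinants in the Gaussian setting appear in [12,13,14]. For general polynomials in interacting matrices, Banna and Mai [15], building on [16], proved that the distribution function of $\mu$ is Hölder continuous. The use of Langevin dynamics in convex models comes from Guionnet and Shlyakhtenko [17].

Section 2 treats annealed averages and matrix elements (Theorem 3). Section 3 contains the main results, on the potential $W$ (Theorem 4) and on regularity (Theorem 5).

## 2 Annealed averages with interacting disorder

### 2.1 Convex models

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$ according to $\beta$, and let $\mathcal H_N$ be the space of self-adjoint matrices over $\mathbb F$. Polynomials have coefficients in $\mathbb F$ and do not depend on $N$. We write
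$$
|A|^2=\sum_i\operatorname{Tr}A_i^*A_i,\qquad \|A\|=\max_i\|A_i\|_{\rm op},\qquad \operatorname{tr}=N^{-1}\operatorname{Tr}.
$$
Gradients refer to $|\cdot|$. Constants do not depend on $N$, and "with high probability" means with probability tending to one. Our standing assumption is
$$
V(A)=\tfrac12\sum_iA_i^2+V_0(A),\qquad \operatorname{Tr}V_0\ \text{is convex on }\mathcal H_N^m\text{ for every }N. \tag{3}
$$
Any potential whose trace is uniformly convex, with a constant independent of $N$, has this form after rescaling. For example, $V_0$ may be any positive multiple of $(\sum_iA_i^2)^2$, plus convex polynomials of linear combinations of the $A_i$.

We need three facts about typical configurations. Results of this kind are known under other forms of convexity or at weak coupling [17,18,19]. The Appendix gives a proof under (3).

**Lemma 1.**

*(a) There are $c,K_0>0$ such that $\mathbb P(\|A\|>K)\le e^{-cNK^2}$ for $K\ge K_0$.*

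*(b) There is a self-adjoint tuple $X$ in a von Neumann algebra with faithful tracial state $\tau$ with the following property. For every polynomial $Q$ and all $K,\epsilon>0$ there is $c'>0$ such that, for large $N$,*
$$
\mathbb P\big(\|A\|\le K,\ |\operatorname{tr}Q(A)-\tau(Q(X))|>\epsilon\big)\le e^{-c'N^2}.
$$

*(c) For self-adjoint $P$, the support of the law of $P(X)$ is an interval $[\lambda_-,\lambda_+]$. The extreme eigenvalues of $P(A)$ converge in probability to $\lambda_\pm$.*

*Parts (a) and (b) also hold for matrices of size $N-k$, with $k$ fixed and the same prefactor $N_\beta$.*

We shall use Langevin equations
$$
dy_s=-\nabla H(y_s)\,ds+d\xi_s,\qquad \nabla^2H\ge1, \tag{4}
$$
on linear spaces of matrix tuples, where $\xi$ is $\sqrt{2/N_\beta}$ times a standard Brownian motion. The invariant law is proportional to $e^{-N_\beta H}$. Two solutions with the same noise satisfy $|y_t-y_t'|\le e^{-t}|y_0-y_0'|$.

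In all our cases $\nabla H$ is a fixed polynomial in $y$ and finitely many matrix units. It is therefore bounded and Lipschitz for $\|\cdot\|$ on the balls of that norm. For fixed $t$ and $\delta$, with high probability all increments of $\xi$ over subintervals of $[0,t]$ of length at most $\delta$ have operator norm at most $C\sqrt\delta$. This follows from Lévy's maximal inequality and the norm bound for Gaussian matrices. A fine time grid and Gronwall's lemma then give the following.

**(E)** *Suppose that $\|y_s\|\le K$ with high probability for each fixed $s$, and fix $t,\epsilon>0$. With high probability $\sup_{s\le t}\|y_s\|\le K+1$, and the Euler scheme with a small fixed step approximates $y_t$ within $\epsilon$ in operator norm. The output of the scheme is a fixed polynomial in $y_0$, the matrix units and finitely many increments of $\xi$.*

### 2.2 The cost of a few rows and columns

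Fix $k$ and split each matrix as
$$
A_i=\begin{pmatrix}a_i&B_i^*\\ B_i&D_i\end{pmatrix},\qquad a\in\mathcal H_k^m,\qquad B=(B_1,\dots,B_m)\in\mathbb F^{(N-k)\times mk}.
$$
We abbreviate this as $A=[a,B,D]$, so that $|A|^2=|a|^2+2|B|^2+|D|^2$.

We now freeze the corner $a$, and deform its coupling to the rest by an $mk\times mk$ matrix $T$ over $\mathbb F$. For $p=(a,T)$ and $y=[0,G,D]$ define
$$
H_p(y)=\tfrac12|a|^2+\tfrac12|y|^2+\operatorname{Tr}V_0\big([a,GT,D]\big),\qquad
e^{-N_\beta\Gamma_N(p)}=\mathcal Z_N^{-1}\int e^{-N_\beta H_p(y)}\,dy. \tag{5}
$$
For $T=1$ the last expression is the density of the corner. For $T=0$ the corner is decoupled. The parametrization is chosen so that $\nabla_y^2H_p\ge1$ for every $T$, including the singular ones that will appear at zero temperature.

**Proposition 2.** *The functions $\Gamma_N$ converge locally uniformly to a function $\Gamma(a,T)$ which is real analytic everywhere and satisfies $\nabla_a^2\Gamma\ge1$. For $\|T\|\le1$,*
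$$
\Gamma_N(a,T)\ge\tfrac12|a|^2-C(1+|a|). \tag{6}
$$

Changing $p$ moves a configuration by a bounded amount in the norm $|\cdot|$. The dynamics contracts this norm, and this norm dominates the operator norm. We will see that the contraction therefore survives a small complex change of $p$.

*Proof.* We view $p$ and $y$ as real vectors, complexify both spaces, and extend $H_p(y)$ as a polynomial. The symbol $\nabla$ denotes the gradient in $y$.

*Step 1: a bound independent of the dimension.* Let $y$ be real with $\|y\|\le R$, and let $p,w$ be complex with $|p|,|w|\le R$. Then
$$
|\nabla H_p(y+w)-\nabla H_0(y)|+|\partial_pH_p(y+w)|\le C(R), \tag{7}
$$
where $C(R)$ is a polynomial in $R$.

Indeed $|G|\le\sqrt{mk}\,R$, so the two arguments of $V_0$ in the first term differ by a bounded amount in $|\cdot|$. Polynomials are Lipschitz for $|\cdot|$ on operator norm balls, which bounds the $D$ component of that term. The $G$ component has bounded rank and bounded operator norm. Finally, the nontrivial part of $\partial_pH_p$ is the pairing of $\nabla\operatorname{Tr}V_0$ with matrices of bounded rank and bounded norm.

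By Cauchy's inequalities, the first and second derivatives in $(p,w)$ of the two maps in (7) obey bounds of the same form.

*Step 2: relaxation.* For real $p$ let $\pi_p\propto e^{-N_\beta H_p}$, so that $\partial_p\Gamma_N=\int\partial_pH_p\,d\pi_p$. Under $\pi_0$ the entries of $G$ are independent Gaussians of variance $1/N$, and $D$ is an independent sample of the model of size $N-k$.

Let $y^p$ solve (4) for $H_p$, with the same noise and the same initial condition $y_0\sim\pi_0$ for all $p$. The process $y^0$ is stationary. For $w=y^p-y^0$, convexity gives
$$
\frac d{ds}|w_s|\le-|w_s|+|\nabla H_p(y^0_s)-\nabla H_0(y^0_s)|. \tag{8}
$$
By (7) and Lemma 1(a), all moments of $|w_s|$ are bounded uniformly in $s$ and $N$. Letting $s\to\infty$, we obtain a coupling of $\pi_0$ and $\pi_p$ in which the distance has bounded moments. Use it to start a stationary solution for $H_p$, and compare that solution with $y^p$. The contraction and Step 1 give
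$$
\big|\partial_p\Gamma_N(p)-\mathbb E\,\partial_pH_p(y^p_t)\big|\le Ce^{-t}. \tag{9}
$$
This holds locally uniformly in real $p$, and both terms on the left are locally bounded.

*Step 3: large $N$ at fixed time.* By (E) there is $K$, independent of $t$, such that the event $\mathcal G_t=\{\sup_{s\le t}\|y^0_s\|\le K\}$ has high probability. On this event (8) bounds $\|y^p_s\|$, for $s\le t$, by a constant depending only on $p$. Thus (E) also applies to $y^p$.

The components of $\partial_pH_p(y)$ are linear combinations of corner entries of polynomials in $y$ and the matrix units of the corner. Replace $y^p_t$ by its Euler approximation. Each such entry becomes a polynomial in scalars $u^*qu'$. Here $u,u'$ are columns of the $G$ blocks of $y_0$ or of the noise increments, and $q$ is a word in their $D$ blocks.

The columns are independent isotropic Gaussian vectors, independent of $q$. Hence $u^*qu'-\mathbb E[u^*u']\operatorname{tr}q\to0$ in probability. The trace converges by Lemma 1(b) and asymptotic freeness [20]. Since the Euler error is arbitrarily small, $\partial_pH_p(y^p_t)$ converges in probability to a constant $f_t(p)$. The moment bounds give
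$$
f_{N,t}(p):=\mathbb E\big[\mathbf 1_{\mathcal G_t}\,\partial_pH_p(y^p_t)\big]\longrightarrow f_t(p),
$$
and the same limit holds without the indicator. By (9), $f=\lim_tf_t$ exists and $\partial_p\Gamma_N\to f$ at every real $p$.

*Step 4: complex parameters.* Fix a real $p_0$ and work on $\mathcal G_t$. For complex $p$ define $y^p=y^{p_0}+v$, where
$$
\dot v=-\nabla H_p(y^{p_0}+v)+\nabla H_{p_0}(y^{p_0}),\qquad v_0=0.
$$
For real $p$ this agrees with the previous definition. By Step 1, as long as $|v|,|p-p_0|\le1$, the right side equals
$$
-\nabla^2H_{p_0}(y^{p_0})\,v+O(|p-p_0|+|v|^2).
$$
The Hessian is evaluated at a real point, so it is real symmetric and at least $1$. Therefore
$$
\frac d{ds}|v|\le-|v|+C_1\big(|p-p_0|+|v|^2\big),
$$
with $C_1\ge1$ independent of $N$ and $t$.

If $|p-p_0|<1/(4C_1^2)$, the right side is negative at $|v|=1/(2C_1)$, so $|v|$ never reaches that value. The solution thus exists up to time $t$ and is holomorphic in $p$. By (7), the functions $f_{N,t}$ are holomorphic and uniformly bounded on a complex ball that depends on neither $N$ nor $t$. They converge at its real points. Montel's theorem shows that each $f_t$, and then $f$, extends holomorphically to this ball.

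*Step 5: normalization.* We have shown that $\Gamma_N(p)-\Gamma_N(0,1)$ converges locally uniformly to an analytic function. The function $H_p(y)-\frac12|a|^2$ is jointly convex in $(a,y)$. By Prékopa's theorem $\Gamma_N-\frac12|a|^2$ is convex in $a$, and its gradient at $a=0$ is bounded for $\|T\|\le1$. Laplace's method applied to $\int e^{-N_\beta\Gamma_N(a,1)}da=1$ now shows that $\Gamma_N(0,1)$ converges. The same convexity gives (6) and $\nabla^2_a\Gamma\ge1$. ∎

### 2.3 The solution in terms of free cumulants

For $\Theta\in\mathcal H_k^m$ put $\langle\Theta,a\rangle=\sum_i\operatorname{Tr}\Theta_ia_i$ and
$$
\Phi_k(\Theta)=\lim_{N\to\infty}\frac1{N_\beta}\log\mathbb E\,e^{N_\beta\langle\Theta,a\rangle}.
$$
By rotation invariance, this is the annealed free energy of $k$ orthogonal spherical replicas, with a matrix of inverse temperatures for each $A_i$. Let $\kappa_n$ denote the free cumulants of $X$.

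**Theorem 3.** *The limit $\Phi_k$ exists and is real analytic on all of $\mathcal H_k^m$. Near the origin,*
$$
\Phi_k(\Theta)=\sum_{n\ge1}\frac1n\sum_{i_1,\dots,i_n}\kappa_n(X_{i_n},\dots,X_{i_1})\operatorname{Tr}(\Theta_{i_1}\cdots\Theta_{i_n}). \tag{10}
$$
*The joint density of the corners is $\exp(-N_\beta(\Phi_k^*(a)+o(1)))$, locally uniformly, where $\Phi_k^*$ is the Legendre transform. The functions $\Phi_k^*$ are analytic, invariant under conjugation and additive over direct sums.*

*Proof.* Proposition 2 and Laplace's method show that $\Phi_k$ and $\Gamma(\cdot,1)$ are Legendre transforms of each other. Since $\nabla_a^2\Gamma\ge1$, the map $\nabla_a\Gamma(\cdot,1)$ is an analytic diffeomorphism of $\mathcal H_k^m$. So $\Phi_k$ is analytic.

To prove (10), take $|\Theta|\le1$ and tilt (1) by $e^{N_\beta\langle\Theta,a\rangle}$. The density of the tilted law with respect to $\mathbb P$ has second moment at most $e^{CN}$. By Cauchy–Schwarz, Lemma 1(a,b) holds for it with other constants. It is also uniformly log-concave, so the Poincaré inequality gives variance $O(1/N)$ for each entry of $Q(A)$. Along a subsequence, the corner of $Q(A)$ therefore converges for every $Q$ to a deterministic matrix $\varphi(Q)$. On words of length $n$ its norm is at most $K^n$, and $\varphi(X_i)=\partial_{\Theta_i}\Phi_k$.

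Take $\alpha,\alpha'\le k<j$. The law (1) is invariant under the infinitesimal change of basis $e_\alpha\mapsto e_\alpha+\epsilon e_j$, $e_j\mapsto e_j-\bar\epsilon e_\alpha$. Apply $\partial_\epsilon$ to $\mathbb E[Q(A)_{j\alpha'}e^{N_\beta\langle\Theta,a\rangle}]$. For both values of $\beta$ we find that
$$
\delta_{\alpha\alpha'}Q(A)_{jj}-Q(A)_{\alpha\alpha'}+N\sum_i\sum_{l\le k}(\Theta_i)_{\alpha l}(A_i)_{lj}Q(A)_{j\alpha'}
$$
has mean zero under the tilted law. Sum over $j>k$, divide by $N$ and pass to the limit. With $\Lambda=\sum_i\Theta_i\varphi(X_i)$, this gives
$$
(1+\Lambda)\varphi(Q)=\tau(Q(X))+\sum_i\Theta_i\,\varphi(X_iQ).
$$

For small $\Theta$ put $z_i=(1+\Lambda)^{-1}\Theta_i$. Iterating the identity from $Q=1$ yields
$$
1+\Lambda=M(z):=\sum_{n\ge0}\sum_{i_1,\dots,i_n}\tau(X_{i_n}\cdots X_{i_1})\,z_{i_1}\cdots z_{i_n},
$$
and so $\Theta_i=M(z)z_i$. Let $\mathcal C$ be the analogous series of free cumulants, starting at $n=1$. The moment–cumulant relation [21, Lecture 16], known in planar field theory from [22], reads
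$$
M(z)=1+\mathcal C\big(M(z)z_1,\dots,M(z)z_m\big).
$$
Both series converge near zero, so $\Lambda=\mathcal C(\Theta)$. Taking the trace gives $\langle\Theta,\nabla\Phi_k\rangle=\operatorname{Tr}\mathcal C(\Theta)$. Integration along rays proves (10).

The series (10) is invariant under conjugation and additive over direct sums. By analytic continuation the same is true of $\Phi_k$ everywhere. If $a$ has two diagonal blocks, averaging over conjugation by $\operatorname{diag}(1,-1)$ shows that the supremum defining $\Phi_k^*(a)$ may be restricted to block diagonal $\Theta$. This proves the last assertion. ∎

In particular, the $k\times k$ corner of any one of the matrices has a rate function $\operatorname{Tr}\widetilde W$, with the same scalar function $\widetilde W$ for all $k$. This is the form found in [1] for a single matrix.

## 3 The distribution of eigenvalues of a polynomial

From now on $P$ is nonconstant and self-adjoint, $\mu$ is the law of $P(X)$, and $U$ is given by (2).

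Integration by parts in (1), together with Lemma 1, gives the usual Schwinger–Dyson equations. They say that the cyclic derivatives of $V$ are conjugate variables for $X$, so $X$ has finite free Fisher information. Under this condition the distribution function of $\mu$ is Hölder continuous [15, Theorem 1.1]. Hence $\mu$ has no atoms, and $U$ is finite and continuous on $\mathbb C$.

### 3.1 Polynomials and spherical models

Repeated use of the identity
$$
\begin{pmatrix}1&b\\0&1\end{pmatrix}\begin{pmatrix}c+bb'&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-b'&1\end{pmatrix}=\begin{pmatrix}c&b\\-b'&1\end{pmatrix}
$$
lowers the degree of $x-P$ at the price of increasing its size. We obtain a $k\times k$ matrix of degree one,
$$
L_x=E\,\operatorname{diag}(x-P,1,\dots,1)\,E', \tag{11}
$$
where $E,E'$ are triangular polynomial matrices with unit diagonal, independent of $x$. Write its action on $\psi\in\mathbb F^{N\times k}$ as
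$$
L_x\psi=\psi\ell_0(x)+\sum_iA_i\psi\ell_i ,
$$
where the $\ell_i$ are $k\times k$ matrices and $\ell_0$ is affine in $x$.

Let $g$ range over the positive definite $k\times k$ matrices with $\operatorname{Tr}g^2=1$. Let $\gamma$ be the $mk\times k$ matrix obtained by stacking $g\ell_1,\dots,g\ell_m$. For $\theta>0$ and $a\in\mathcal H_k^m$ set
$$
r=g\ell_0(x)+\sum_ia_ig\ell_i,\qquad T=(1+\theta\gamma\gamma^*)^{-1/2},
$$
$$
\mathcal F_\theta(x,g,a)=\Gamma(a,T)+\theta|r|^2+\log\frac{\det(\theta^{-1}+\gamma^*\gamma)}{\det g^2}-k.
$$
The potential of $P$ is
$$
W(x)=\lim_{\theta\to\infty}W_\theta(x),\qquad W_\theta(x)=\min_{g,a}\mathcal F_\theta(x,g,a). \tag{12}
$$
The minimization is finite dimensional, and the interaction enters only through $\Gamma$.

**Theorem 4.** *The limit (12) exists in $(-\infty,+\infty]$ for every real $x$. Put $I=W-U$.*

*(i) $I=0$ on $[\lambda_-,\lambda_+]$ and $I>0$ elsewhere. Thus $\mu$ is the equilibrium measure of the potential $W$.*

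*(ii) $I$ has compact sublevel sets. For closed $F\subset\mathbb R$ and open $O\subset\mathbb R$,*
$$
\limsup_N\frac1{N_\beta}\log\mathbb P\big(\operatorname{spec}P(A)\cap F\ne\emptyset\big)\le-\inf_FI,
$$
$$
\liminf_N\frac1{N_\beta}\log\mathbb P\big(\operatorname{spec}P(A)\cap O\ne\emptyset\big)\ge-\inf_OI.
$$

*(iii) The largest eigenvalue of $P(A)$ satisfies a large deviation principle at speed $N_\beta$. The rate is $+\infty$ below $\lambda_+$ and $I$ on $[\lambda_+,\infty)$, where it is strictly increasing as long as it is finite. The symmetric statement holds for the smallest eigenvalue.*

**Theorem 5.**

*(i) On any compact interval where $W$ is finite, it is real analytic outside a finite set. At an exceptional point $x_0$, on each side lying in the interval, $W(x_0\pm s)$ is a convergent power series in $s^{1/n}$ for some integer $n$.*

*(ii) The measure $\mu$ has a density $\rho$ which is real analytic outside a finite set. At an exceptional point $x_0$, on each side lying in the support,*
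$$
\rho(x_0\pm s)\sim c\,s^{\alpha}|\log s|^{\varepsilon}\qquad(s\downarrow0),
$$
*with $c>0$, a rational $\alpha>-1$ and $\varepsilon\in\{0,1\}$. These numbers may depend on the side.*

Both theorems come from the spherical model
$$
Z_\theta(A)=(e\theta/k)^{kN_\beta}\int_{|\psi|=1}e^{-N_\beta\theta|L_x\psi|^2}\,d\psi ,
$$
where $d\psi$ is the uniform probability measure. Its ground state energy is the smallest eigenvalue $s(A)$ of $L_x^*L_x$. By (11), on $\{\|A\|\le K\}$,
$$
C_K^{-1}s(A)\le\min\{1,\operatorname{dist}(x,\operatorname{spec}P(A))\}^2\le C_Ks(A). \tag{13}
$$
At low temperature the annealed disorder thus gains by producing an eigenvalue near $x$.

### 3.2 Two orders of integration

**The disorder first.** Almost every $\psi$ has rank $k$. Put $g=(\psi^*\psi)^{1/2}$ and rotate so that $\psi=\binom g0$. Then $|L_x\psi|^2=|r|^2+|B\gamma|^2$. The substitution $B=GT$ turns $|B|^2+\theta|B\gamma|^2$ into $|G|^2$, and its Jacobian is $\det(1+\theta\gamma^*\gamma)^{-\beta(N-k)/2}$. By (5),
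$$
\mathbb E\,e^{-N_\beta\theta|L_x\psi|^2}=\det(1+\theta\gamma^*\gamma)^{-\beta(N-k)/2}\int e^{-N_\beta(\theta|r|^2+\Gamma_N(a,T))}\,da.
$$
The matrix $g^2$ has density proportional to $(\det g^2)^{\beta(N-k+1)/2-1}$ on positive matrices of trace one. Its rate function at speed $N_\beta$ is therefore $-\log\det(kg^2)$. Proposition 2 and Laplace's method give
$$
-\lim_NN_\beta^{-1}\log\mathbb EZ_\theta=W_\theta(x). \tag{14}
$$

We also need a truncated version. Let $Z^R_\theta$ be the integral restricted to those $\psi$ for which the compression $a$ of $A$ to the column space of $\psi$ satisfies $|a|\le R$. The same computation gives (14) for $Z_\theta^R$, with $W_\theta$ replaced by the minimum $W^R_\theta\ge W_\theta$ taken over $|a|\le R$. Note that $Z_\theta^R=Z_\theta$ when $\|A\|\le R/\sqrt{mk}$.

**The spins first.** Let $\nu$ be the spectral measure of $L_x(X)^*L_x(X)$ for $\operatorname{Tr}\otimes\tau$, which has mass $k$. The Fuglede–Kadison determinant is multiplicative, and equals one on triangular matrices with unit diagonal. So (11) gives
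$$
\int\log t\,\nu(dt)=U(x). \tag{15}
$$
It also shows that $s_*:=\min\operatorname{supp}\nu$ is positive exactly when $x\notin[\lambda_-,\lambda_+]$.

We use the following form of [4, Theorem 6]. Let $A$ be a deterministic sequence of bounded tuples whose normalized traces converge to those of $X$, and suppose that $s(A)\to s\in[0,s_*]$. Then
$$
-N_\beta^{-1}\log Z_\theta(A)\longrightarrow u_\theta(s):=\sup_{z>-s}\Big\{\int\log(z+t)\,\nu(dt)-\theta z\Big\}. \tag{16}
$$
The function $u_\theta$ is nondecreasing, and continuous at $0$. By (15) and monotone convergence,
$$
u_\theta(0)\downarrow U(x)\qquad(\theta\to\infty). \tag{17}
$$

By Lemma 1 and a diagonal argument, for $K\ge K_0$ there are events $\Omega_K\subset\{\|A\|\le K\}$ with two properties. Every $\operatorname{tr}Q(A)$ converges uniformly on them, and $\mathbb P(\Omega_K^c)\le2e^{-cNK^2}$ for large $N$. Passing to subsequences shows that the bounds we draw from (16) are uniform on $\Omega_K$.

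### 3.3 Low temperature and large deviations

We now prove Theorem 4. Define
$$
\underline I_\delta=\liminf_N\frac{-1}{N_\beta}\log\mathbb P(s(A)\le\delta),\qquad
\overline I_\delta=\limsup_N\frac{-1}{N_\beta}\log\mathbb P(s(A)\le\delta).
$$
As $\delta\downarrow0$ these increase to limits $\underline I\le\overline I$.

Split $\mathbb EZ_\theta$ over the events $\Omega_K\cap\{s(A)\le\delta\}$, $\{s(A)>\delta\}$ and $\Omega_K^c$. Use (16) on the first, and the bound $Z_\theta\le(e\theta/k)^{kN_\beta}e^{-N_\beta\theta s(A)}$ on the other two. Since the limit (14) exists, we may evaluate it along a subsequence realizing $\overline I_\delta$. Letting $K\to\infty$ gives
$$
W_\theta(x)\ge\min\big\{u_\theta(0)+\overline I_\delta,\ \theta\delta-k\log(e\theta/k)\big\}.
$$
Now let $\theta\to\infty$ and then $\delta\to0$. By (17),
$$
\liminf_{\theta\to\infty}W_\theta(x)\ge U(x)+\overline I. \tag{18}
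$$

For the converse, suppose that $\underline I\le I_0<\infty$. Choose $K$ so that $\mathbb P(\Omega_K^c)\le e^{-N_\beta(I_0+1)}$ for large $N$, and put $R=\sqrt{mk}\,K$. This $R$ depends on $I_0$ but not on $x$. Suppose first that $s_*>0$, and take $\delta<s_*$. Restricting $\mathbb EZ^R_\theta$ to $\Omega_K\cap\{s(A)\le\delta\}$ gives $W_\theta^R(x)\le u_\theta(\delta)+\underline I_\delta$. Letting $\delta\to0$,
$$
W_\theta(x)\le W^R_\theta(x)\le u_\theta(0)+\underline I. \tag{19}
$$
If $s_*=0$, then $s(A)\to0$ uniformly on $\Omega_K$. In this case $\underline I=\overline I=0$, and (19) follows directly from (16).

Equations (17)–(19) show that the limit $W(x)$ exists and that $I(x)=\underline I=\overline I$. In particular $I=0$ on $[\lambda_-,\lambda_+]$. They also show that
$$
W(x)=\lim_{\theta\to\infty}W^R_\theta(x)\qquad\text{whenever }I(x)\le I_0. \tag{20}
$$

By (13) and Lemma 1(a), the limits $\underline I,\overline I$ are unchanged if we replace $\{s(A)\le\delta\}$ by $\{\operatorname{dist}(x,\operatorname{spec}P(A))<\delta\}$. This local description makes $I$ lower semicontinuous and gives the lower bound in (ii). A finite covering gives the upper bound for compact sets. Lemma 1(a) extends it to closed sets, and shows that $I(x)\to\infty$ as $|x|\to\infty$. This proves (ii).

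It remains to prove monotonicity. By (3), the measure (1) satisfies the Gaussian isoperimetric inequality with variance $1/N_\beta$ [23]. Consequently, if the $\eta$-neighbourhood $\mathcal E_\eta$ of a set $\mathcal E$ has probability at most $1/2$, then
$$
\mathbb P(\mathcal E)\le e^{-N_\beta\eta^2/2}\,\mathbb P(\mathcal E_\eta).
$$

Take $\lambda_+<x<x''<x'$ with $I(x')<\infty$, and let $\mathcal E=\{\lambda_{\max}\ge x'',\ \|A\|\le K\}$. For large $K$, part (ii) gives $\mathbb P(\mathcal E)\ge e^{-N_\beta(I(x')+o(1))}$. For small $\eta>0$ the set $\mathcal E_\eta$ lies in $\{\lambda_{\max}\ge x\}$, whose probability tends to zero by Lemma 1(c). Therefore
$$
\inf_{[x,\infty)}I\le I(x')-\eta^2/2.
$$
The infimum is attained, and this inequality shows that it cannot be attained at any point to the right of $x$. So $0\le I(x)<I(x')$. The same argument works to the left of $\lambda_-$, which completes (i).

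For (iii), let $x\ge\lambda_+$ with $I(x)<\infty$. Then
$$
\mathbb P(|\lambda_{\max}-x|<\delta)\ge\mathbb P\big(\operatorname{dist}(x,\operatorname{spec}P(A))<\delta\big)-\mathbb P(\lambda_{\max}\ge x+\delta).
$$
The last term is negligible because $I(x+\delta)>I(x)$, and this gives the lower bound. The upper bound follows from (ii), together with the fact that $\{\lambda_{\max}\le\lambda_+-\delta\}$ does not meet $\Omega_K$ for large $N$, whatever $K$ is. ∎

### 3.4 The electrostatic problem

We turn to Theorem 5. The equality $U=W$ on the support expresses the logarithmic potential of $\mu$ by a finite dimensional problem with analytic data. Its minimizers may jump, or degenerate as $\theta\to\infty$. Subanalytic geometry lets us avoid following them.

Call a set *definable* if it is obtained by Boolean operations, products and projections from semialgebraic sets and from graphs of analytic functions restricted to compact boxes. A function is definable if its graph is. Infima and limits of definable families are definable. We use the following theorem [24]. A bounded definable function on an interval is analytic outside a finite set, and on each side of every point it has a convergent expansion in a fractional power of the distance to that point.

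*Proof of (i).* Let $J$ be a compact interval on which $W$ is finite. By monotonicity $I$ is bounded on $J$, so (20) holds there with a single $R$. Let $\omega$ be the oscillation of $\Gamma$ on $\{|a|\le R,\ \|T\|\le1\}$. Comparing two temperatures at the same $(g,a)$,
$$
\mathcal F_{\theta/2}\le\mathcal F_\theta+\omega+k\log2-\tfrac12\theta|r|^2.
$$
At a minimizer for $W_\theta^R(x)$ we thus have
$$
\tfrac12\theta|r|^2\le W^R_\theta(x)-W^R_{\theta/2}(x)+\omega+k\log2.
$$
The difference on the right tends to zero. So the additional constraint $\theta|r|^2\le2(\omega+k)$ does not change the limit (20), for any $x\in J$.

Under the two constraints, $(a,T,\theta|r|^2)$ is a bounded semialgebraic function of $(\theta,x,g,a)$. By Proposition 2, $e^{\mathcal F_\theta}$ is an analytic function of these bounded quantities, multiplied by a rational function. It is therefore definable, jointly in all its variables. Minimizing and taking the limit shows that $e^W$ is definable on $J$. It is also bounded above and bounded away from zero, and (i) follows. ∎

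*Proof of (ii).* Apply (i) to $J=[\lambda_-,\lambda_+]$, where $U=W$. In the upper half-plane $U$ is the real part of
$$
\Psi(z)=2\int\log(z-y)\,\mu(dy),
$$
and $S=\Psi'/2$ is the Stieltjes transform.

Let $x_0$ be an interior point of $J$ at which $W$ is analytic. On a small upper half-disc, $U-\operatorname{Re}W$ is harmonic, continuous up to the diameter, and zero there. By Schwarz reflection, $\Psi$ continues holomorphically across the diameter. Stieltjes inversion gives an analytic density near $x_0$. The remaining points of $J$ are finite in number and carry no mass.

Now let $x_0$ be an exceptional interior point, translated to $0$, and write $U(\pm s)=\sum_jc_j^\pm s^{j/n}$. We match each term by a function holomorphic in the upper half-plane.

- If $j/n$ is not an integer, there is a unique complex $b_j$ such that $\operatorname{Re}(b_jz^{j/n})$ has the boundary values $c_j^\pm s^{j/n}$.
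- If $j/n$ is an integer, the same is achieved by $z^{j/n}(b_j+ib_j'\log z)$ with real $b_j,b_j'$. Continuity of $U$ gives $b_0'=0$.

The new coefficients are bounded by $C_n(|c_j^+|+|c_j^-|)$, so the sum of these functions converges near $0$. Subtract it from $\Psi$ and reflect as before. We obtain
$$
\Psi(z)=f(z^{1/n})+h(z)\log z,
$$
with $f,h$ holomorphic near $0$.

At the endpoints, apply this argument to $U(\lambda_+-\zeta^2)$ and $U(\lambda_-+\zeta^2)$. These functions are harmonic for $\operatorname{Im}\zeta>0$, and their boundary values near $0$ are values of $W$ on $J$.

In all cases, differentiation and Stieltjes inversion give
$$
\rho(x_0\pm s)=s^{-1}\big(f_\pm(s^{1/2n})+h_\pm(s^{1/2n})\log s\big),
$$
with real convergent power series $f_\pm,h_\pm$. They are not both zero on a side lying in the support. The leading term has the stated form, and integrability forces $\alpha>-1$. ∎

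### 3.5 Applications

When $V_0=0$ we have $\Gamma=\frac12|a|^2$, and Theorem 4 recovers the Gaussian large deviation principle of [10]. The exceptional set in Theorem 5 is needed even then. For $m=1$, a critical point of $P$ inside the semicircle makes $\rho$ diverge at the corresponding critical value.

Let us finally return to the picture of [1]. Take any convex model and $P(A)=\sum_iv_iA_i$, with $v$ a real unit vector. Then $k=1$, $g=1$ and $r=x-v\cdot a$, and $T\to1-vv^{\mathsf T}$. By (6) we can pass to the limit in (12):
$$
W(x)=\min_{v\cdot a=x}\Gamma(a,1-vv^{\mathsf T})-1.
$$
For $m=1$ this is $V(x)$ plus a constant, as it should be. In general, $\nabla_a^2\Gamma\ge1$ and the implicit function theorem show that $W$ is analytic on all of $\mathbb R$, with $W''\ge1$. The classical formula for the equilibrium measure of such a potential (see [3]) gives $S=S_-$, where
$$
S_\pm(z)=\tfrac12W'(z)\pm h(z)\sqrt{(z-\lambda_-)(z-\lambda_+)}
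$$
and $h$ is analytic and positive on $\mathbb R$. So the unphysical branch $S_+=W'-S$ exists in the interacting model too. On $[\lambda_+,\infty)$ it increases strictly from $\theta_c=S(\lambda_+)$ to infinity.

**Corollary 6.** *For this linear $P$ and for $\theta>0$, weight (1) by $\int_{|\sigma|=1}e^{N_\beta\theta\,\sigma^*P(A)\sigma}d\sigma$. Under the resulting annealed law, the largest eigenvalue of $P(A)$ converges in probability to $\lambda_+$ if $\theta\le\theta_c$. If $\theta>\theta_c$, it converges to the solution $x_\theta>\lambda_+$ of $S_+(x_\theta)=\theta$.*

*Proof.* By [4, Theorem 6], on $\Omega_K$ and for $\lambda_{\max}\to x\ge\lambda_+$, the weight is $e^{N_\beta(j(x)+o(1))}$, where
$$
j(x)=\inf_{z\ge x}\{\theta z-\tfrac12U(z)\}-1-\log\theta .
$$
The weight is always at most $e^{CN\|A\|}$, so $\Omega_K^c$ is negligible for large $K$. By Theorem 4(iii) and Varadhan's lemma, $\lambda_{\max}$ concentrates on the maximizers of $j-I$.

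Since $j'=\max\{\theta-S,0\}$ and $I'=S_+-S$, we have $(j-I)'=\max\{\theta,S\}-S_+$. Moreover $S<\theta_c<S_+$ on $(\lambda_+,\infty)$. The maximizer is therefore unique and is the one stated. ∎

By Theorem 3, the free energy $\Phi_1(\theta v)$ remains analytic at $\theta_c$, where the eigenvalue detaches. Its derivative is the continuation of the R-transform of $\mu$ to the whole real axis.

## 4 Conclusions

A convex multi-matrix model responds analytically to a deformation of finitely many rows and columns, however strong the deformation is. This is why the annealed free energies of Section 2 have no transition. The same fact gives every polynomial observable a potential, which governs its bulk density and its outliers as in a model of one matrix.

The function $\Gamma$ is obtained as a limit, and we do not have a closed form for it in general. We have not decided whether the logarithm allowed in Theorem 5 can occur. Convexity is used essentially in Proposition 2, and our results make no claim about nonconvex potentials.

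## Appendix. The bulk of a convex model

We prove Lemma 1. Replacing the size $N$ by $N-k$ changes nothing below.

We use one standard fact. Suppose that every linear form of unit norm in a random tuple $Y$ is sub-Gaussian about its mean, with variance parameter $\sigma^2/N_\beta$. A union bound over a $1/4$-net of the unit sphere then gives
$$
\mathbb P(\|Y-\mathbb EY\|>\sigma K)\le e^{-cNK^2}\qquad(K\ge K_0). \tag{21}
$$
Its use to pass from concentration to approximation in operator norm follows [25].

**(a)** By (3) and the Bakry–Émery criterion [20], 1-Lipschitz functions of $A$ are sub-Gaussian with $\sigma=1$. By invariance each $\mathbb EA_i$ is a scalar. Integration by parts gives $\mathbb E\langle A,\nabla\operatorname{Tr}V(A)\rangle\le CN$, while convexity gives $\langle A,\nabla\operatorname{Tr}V(A)\rangle\ge|A|^2-C\sqrt N|A|$. So $\mathbb E|A|^2\le CN$, the scalars are bounded, and (21) applies.

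**(b)** Solve (4) for $H=\operatorname{Tr}V$ twice with the same noise: $A_t$ is stationary and $A'_t$ starts from zero. By convexity, adding a path $h$ to the noise changes $A'_t$ by at most $\int_0^te^{-(t-s)}|\dot h_s|\,ds$. Gaussian concentration then gives (21) for $A'_t$, with $\sigma=1$. The mean of $A'_t$ is scalar, and it is bounded because $|A_t-A'_t|\le e^{-t}|A_0|$. Hence $\|A'_t\|\le K$ with high probability, with $K$ independent of $t$.

By (E) and Voiculescu's theorem for Gaussian matrices [20], $\operatorname{tr}Q(A'_t)$ converges in probability to a constant. With high probability it differs from $\operatorname{tr}Q(A_t)$ by at most $CN^{-1/2}|A_t-A_t'|\le Ce^{-t}$. Since $t$ is arbitrary, $\operatorname{tr}Q(A)$ converges in probability to a constant. These limits form a tracial state with exponentially bounded moments, and the GNS construction gives $X$.

Finally, $\operatorname{tr}Q$ is $CN^{-1/2}$-Lipschitz on $\{\|A\|\le K\}$. Concentration for a Lipschitz extension gives the bound at speed $N^2$.

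**(c)** Given the noise $\xi$, the tuple $A_t$ is an $e^{-t}$-Lipschitz function of $A_0$. By (21), with high probability
$$
\|A_t-\mathbb E[A_t\mid\xi]\|\le Ce^{-t}.
$$
Let $Y$ be the Euler approximation of $A_t$ with accuracy $\epsilon$. The norms of $A_t$ and $Y$ have bounded second moments, so $\mathbb E(\|A_t-Y\|-\epsilon)_+\to0$. Thus $\|\mathbb E[A_t-Y\mid\xi]\|\le2\epsilon$ with high probability.

The law of $A_0$ is invariant under conjugation. By the Weingarten formula [26], each component of $\mathbb E[Y\mid\xi]$ is therefore a linear combination, with random scalar coefficients, of words of bounded length in the noise increments. The Gram matrix of these words for $\operatorname{tr}$ converges to that of words in free semicircular variables, which is invertible. Their inner products with $\mathbb E[Y\mid\xi]$ converge to constants, by (b) and asymptotic freeness. So the coefficients converge to constants.

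It follows that for every $\epsilon>0$ we can couple $A$ with a tuple $q$ of fixed self-adjoint polynomials in independent Gaussian matrices, so that $\|A-q\|\le\epsilon$ with high probability. The spectrum of $P(q)$ converges in Hausdorff distance to the support of its limiting law, and this support is an interval [27]. By Weyl's inequality, the ordered eigenvalues of $P(A)$ and $P(q)$ differ by at most $C\epsilon$. The supports of their limiting laws are then within Hausdorff distance $C\epsilon$ as well. Letting $\epsilon\to0$ proves (c). ∎
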